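# An elementary proof of asymptotic incoherence for Fourier samples and Legendre polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adcock, Hansen, Herrholz and Teschke proved that the Fourier and Legendre bases of $L^2(-1,1)$ have coherence one, and that the coherence falls to $\mathcal O(n^{-1/3})$ once the first $n$ polynomials are removed. Their proof rests on several results about Bessel functions, including Landau's uniform bound. We give a short proof from Rodrigues' formula, Stirling's inequality and Cauchy's theorem. It yields an explicit constant for every $n$, and the same rate when frequencies are removed instead of polynomials. We also reprove their $\mathcal O(n^{-1/2})$ estimate for compactly supported wavelets, correcting its explicit form.**

***Index Terms*—Compressed sensing, asymptotic incoherence, Legendre polynomials, wavelets, semi-random sampling**

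## I. Introduction

In compressed sensing, the usual bounds on the number of measurements depend on the coherence between the sampling system and the basis in which the signal is sparse. For Fourier samples and wavelets or polynomials this coherence is large. Adcock, Hansen, Herrholz and Teschke [2] observed that it becomes small when the first basis functions are set aside, and they estimated the rate. The aim of this paper is to obtain their estimates by simpler means.

### A. Asymptotic incoherence

Let $\rho:\mathbb N\to\mathbb Z$ list the integers as $0,1,-1,2,-2,\dots$, and write $\mathcal Ff(t)=\int f(x)\mathrm e^{-2\pi\mathrm itx}\,\mathrm dx$. For a sample spacing $\epsilon>0$ and an orthonormal system $\{\varphi_k\}_{k\in\mathbb N}$ of compactly supported functions, let $U$ be the matrix with entries
$$u_{j,k}=\sqrt\epsilon\,\mathcal F\varphi_k(\epsilon\rho(j)),\qquad j,k\in\mathbb N.\tag{1}$$
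Its *coherence* is $\mu(U)=\sup_{j,k}|u_{j,k}|$. We write $P_S$ for the projection of $l^2(\mathbb N)$ onto the coordinates in $S$, with $P_n=P_{\{1,\dots,n\}}$ and $P_S^\perp=I-P_S$. *Asymptotic incoherence* means that $\mu(UP_n^\perp)\to0$.

Two theorems are proved in [2]. The wavelet estimate [2, Thm 14] follows by scaling. The substantial one, which we take as the main theorem, is [2, Thm 16]: for Legendre polynomials and $\epsilon=\frac12$,
$$\mu(U)=1,\qquad \mu(UP_n^\perp)=\mathcal O(n^{-1/3}).\tag{2}$$

### B. Existing approaches

The routes to (2) known to us first express the Fourier transform of a Legendre polynomial through $t^{-1/2}J_{n+1/2}(t)$, where $J_\nu$ is the Bessel function [1, 10.1.14], [4]. The proof in [2] then uses three further results: the decrease of the successive extrema of this function, the large-order expansion of its first critical point, and Landau's inequality $|J_\nu(t)|<0.675\,\nu^{-1/3}$ [7]. The exponent is thus imported from [7]. Jones, Adcock and Hansen [5, Thm II.2] later showed, for $0<\epsilon\le0.45$, that this order is exact in both the rows and the columns of $U$.

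Uniform Bessel estimates can also be derived from the differential equation, as in Krasikov [6]. The shortest alternative we know starts from Schläfli's integral and applies van der Corput's lemma [8, Ch. VIII] for the first, second and third derivatives on three subintervals. This classical argument gives $|J_\nu(t)|\le Ct^{-1/3}$, and is written out in [10, proof of Lemma 3.2]. Since the matrix entries carry a factor of order $\sqrt{n/t}$, another estimate is then needed for $t$ small relative to $n$.

### C. Key results and outline

Our key result is a direct proof of (2), in the stronger form of Theorem 3. We keep only the integration by parts from which the Bessel formula is usually derived. The resulting integral is moved onto a chord of the unit circle, a vertical ray and their mirror images, and there we simply take absolute values. No property of Bessel functions, differential equation or oscillatory integral lemma is needed. The price is a larger constant than Landau's inequality would give.

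The estimates are stated in §II. The paper [2] also announces, without proof, a recovery guarantee for semi-random sampling. In §III we show that this guarantee is false in the generality stated. All proofs are in Appendix B.

## II. Estimates for asymptotic incoherence

### A. Wavelet bases

Let $\phi$ and $\psi$ be an orthonormal scaling function and wavelet supported in $[0,a]$, where $a\ge1$. Let $\{\varphi_k\}$ be the system of Appendix A, and put
$$c=\lceil a\rceil,\qquad K_j=2^jc+(j+1)(c-1),\qquad A=\sup|\mathcal F\phi|,\qquad B=\sup|\mathcal F\psi|.$$

**Theorem 1.** *For this system, $\mu(UP_n^\perp)\le\sqrt\epsilon\max\{A,B\}$ for all $n\ge0$. If $n\ge2c-1$ and $J$ is defined by $K_J\le n<K_{J+1}$, then*
$$\mu(UP_n^\perp)\le\sqrt\epsilon\,2^{-J/2}B\le2B\sqrt{\frac{c\epsilon}{n}}.\tag{3}$$

**Remark 2** The proof is the scaling argument of [2], with the levels recounted. In [2, (28)], $J$ is replaced by $J'=\lfloor\log_2((n+3)/c-3)\rfloor$. For $a=1$, which is the Haar case, $J'=J$. In general $n<2^{J+2}c$ gives $J'\le J+1$ whenever $J'$ is defined, so the bound printed there holds with an extra factor $\sqrt2$.

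This factor is necessary when $a\ge2$ is an integer. Take $n=K_{J+1}-1$ with $J\ge2$. Then
$$\frac{n+3}{c}-3=2^{J+1}+\frac{(J-1)(c-1)-1}{c},$$
so $J'=J+1$. However, $\varphi_{n+1}$ has level $J$. By (8) below and the continuity of $\mathcal F\psi$, its column has supremum $(1-o(1))\sqrt\epsilon\,2^{-J/2}B$ as $J\to\infty$.

### B. Polynomial bases

The Legendre polynomials are given by Rodrigues' formula
$$p_n(x)=\frac1{2^nn!}\frac{\mathrm d^n}{\mathrm dx^n}(x^2-1)^n,$$
and the functions $\varphi_k=\sqrt{k-\frac12}\,p_{k-1}$, restricted to $[-1,1]$, form an orthonormal basis of $L^2(-1,1)$.

**Theorem 3.** *Let $U$ be given by (1) for this basis, with $0<\epsilon\le\frac12$. Then $\mu(U)=\sqrt{2\epsilon}$ and, for all $n\ge1$,*
$$\mu(UP_n^\perp)\le15\sqrt\epsilon\,n^{-1/3},\qquad \mu(P_n^\perp U)\le15\sqrt\epsilon\,(\pi\epsilon n)^{-1/3}.$$
*In particular, (2) holds for $\epsilon=\frac12$.*

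Both inequalities come from one estimate.

**Lemma 4.** *For every integer $n\ge1$ and every $t>0$,*
$$\sqrt{n+\tfrac12}\,\left|\int_{-1}^1p_n(x)\mathrm e^{\mathrm itx}\,\mathrm dx\right|\le15\,n^{-1/3}\min\Big\{1,\frac nt\Big\}.\tag{4}$$

### C. Explanation of the contour

Up to a known factor, the integral in (4) equals $\int_{-1}^1w(x)^n\,\mathrm dx$, where
$$w(z)=\frac t{2n}(1-z^2)\,\mathrm e^{1+\mathrm itz/n}.\tag{5}$$
For $t\ge n$, the saddle points of $w$ lie on the unit circle at height $n/t$, and $|w|=1$ there. We reach them from $\pm1$ along chords and leave them vertically. Along these lines $|w|$ falls off at least cubically, uniformly in $t$, and this produces the factor $n^{-1/3}$.

The method is classical. The integral of $w^n$ is a form of Poisson's integral. Deforming it towards $\mathrm i\infty$ goes back to Hankel, and saddle-point contours for Bessel functions go back to Debye; see [9, Chs. VI and VIII]. Our contribution is the choice of straight lines on which one elementary majorant serves for all $n$ and $t$. We have not found this argument elsewhere.

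## III. Semi-random sampling

This section is independent of §II. Following [2, Def. 7], call $(N,m)$ *weakly balanced* for $(M,k)$ if
$$\|P_MU^*P_NUP_M-P_M\|\le\Big(4\sqrt{\log_2(4N\sqrt k/m)}\Big)^{-1}$$
and, for every $k$-element set $S\subseteq\{1,\dots,M\}$, each row of $P_MP_S^\perp U^*P_NUP_S$ has $l^2$ norm at most $1/(8\sqrt k)$.

Let $U$ be unitary. Let $\alpha$ have $k_1$ nonzero entries in $\{1,\dots,M_1\}$, a further $k_2$ in $\{M_1+1,\dots,M_2\}$, and no others. Suppose that $(N_1,N_1)$ is weakly balanced for $(M_1,k_1)$, that $(N_2,m_2)$ is weakly balanced for $(M_2,k_2)$, and that
$$m_2>CN_2\,\mu^2(UP_{M_1}^\perp)\,k_2\,(\log\gamma^{-1}+1)\log\frac{M_2N_2\sqrt{k_2}}{m_2}.\tag{6}$$
Put $\Omega=\{1,\dots,N_1\}\cup\Omega_2$, where $\Omega_2$ is a uniformly random $m_2$-element subset of $\{N_1+1,\dots,N_2\}$. It is announced in [2, §III-A] that, for a universal $C$ and with probability exceeding $1-\gamma$, the vector $\alpha$ is the unique solution of
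$$\min_\eta\|\eta\|_{l^1}\quad\text{subject to}\quad P_\Omega UP_{M_2}\eta=P_\Omega U\alpha.\tag{7}$$

**Proposition 5.** *For every $C>0$ and $\gamma\in(0,1)$ there are an asymptotically incoherent unitary $U$, a vector $\alpha$ and parameters satisfying all these hypotheses, such that $\alpha$ fails to solve (7) for every choice of $\Omega_2$.*

The example is an abstract matrix, and makes no claim about the particular bases of §II. Recovery theorems under different hypotheses, which account for interference between the levels, were later proved by Adcock, Hansen, Poon and Roman [3].

## Appendix A: Wavelet bases

Put $\phi_k=\phi(\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$. As in [2, App. A], the system begins with the $2c-1$ functions $\phi_k$, $|k|<c$. These are followed by the levels $j=0,1,\dots$ in turn. Level $j$ consists of the $2^jc+c-1$ functions $\psi_{j,k}$ with $-c<k<2^jc$. Summing these counts shows that exactly $K_j$ functions precede level $j$.

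## Appendix B: Proofs

*Proof of Theorem 1:* A change of variables gives
$$|\mathcal F\phi_k(t)|=|\mathcal F\phi(t)|,\qquad|\mathcal F\psi_{j,k}(t)|=2^{-j/2}|\mathcal F\psi(2^{-j}t)|.\tag{8}$$
This proves the first assertion. If $n\ge K_J$, every function after the $n$th is a wavelet of level at least $J$, which gives the first inequality in (3). The second follows from $n<K_{J+1}<2^{J+2}c$. ∎

*Proof of Lemma 4:* Let $L$ be the left side of (4), and let $w$ be as in (5).

*Step 1: moving the integral.* Rodrigues' formula and $n$ integrations by parts give
$$\int_{-1}^1p_n(x)\mathrm e^{\mathrm itx}\,\mathrm dx=\frac{(\mathrm it)^n}{2^nn!}\int_{-1}^1(1-x^2)^n\mathrm e^{\mathrm itx}\,\mathrm dx=\mathrm i^n\frac{(n/\mathrm e)^n}{n!}\int_{-1}^1w(x)^n\,\mathrm dx.$$
Since $n!\ge\sqrt{2\pi n}\,(n/\mathrm e)^n$, we obtain $L\le\frac12\big|\int_{-1}^1w^n\,\mathrm dx\big|$.

Set
$$r=\min\{1,n/t\},\qquad q=\sqrt{1-r^2},\qquad z_0=q+\mathrm ir.$$
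Note that $1-q\le r$, because $q+r\ge q^2+r^2=1$. Let $\Gamma$ be the chord from $1$ to $z_0$, followed, if $t>n$, by the vertical ray above $z_0$.

If $t\le n$, then $\Gamma$ and its reflection in the imaginary axis meet at $\mathrm i$. Otherwise both go to infinity in the strip $|\operatorname{Re}z|\le1$, where $w\to0$ uniformly as $\operatorname{Im}z\to+\infty$. As $w$ is entire and $|w(-\bar z)|=|w(z)|$, Cauchy's theorem gives in either case
$$L\le\int_\Gamma|w(z)|^n\,|\mathrm dz|.\tag{9}$$

*Step 2: bounding the integrand.* For $z\in\Gamma$, write $\operatorname{Im}z=rs$. Then
$$\frac tn\,\mathrm e^{-trs/n}\le\frac{\mathrm e^{-s}}r.$$
For $t\ge n$ this is an equality. For $t<n$ it holds because $r=1$, $s\le1$, and $\tau\mapsto\tau\mathrm e^{-\tau s}$ increases on $[0,1]$. The identity $|1-z^2|^2=4(\operatorname{Im}z)^2+(1-|z|^2)^2$ now yields
$$|w(z)|\le\mathrm e^{1-s}\sqrt{s^2+\kappa^2},\qquad\kappa=\frac{\big|1-|z|^2\big|}{2r}.\tag{10}$$
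For $v\ge0$ define
$$h(v)=v-\log\Big(1+v+\frac{v^2}2\Big),\qquad\text{so that}\quad h(0)=0,\quad h'(v)=\frac{v^2}{2+2v+v^2}.$$

On the ray, $z=z_0+\mathrm irv$ with $v\ge0$. Here $s=1+v$ and $\kappa=r(v+v^2/2)\le v+v^2/2$. Since $(1+v)^2+(v+v^2/2)^2=(1+v+v^2/2)^2$, (10) gives
$$|w(z)|\le\mathrm e^{-v}(1+v+v^2/2)=\mathrm e^{-h(v)}.$$

On the chord, $z=(1-v)z_0+v$ with $0\le v\le1$. Here $s=1-v$ and $\kappa=v(1-v)(1-q)/r\le v(1-v)$. Since $1-v\le\mathrm e^{-v-v^2/2-v^3/3}$, $\sqrt{1+v^2}\le\mathrm e^{v^2/2}$ and $h'(v)\le v^2$, (10) gives
$$|w(z)|\le\mathrm e^{v}(1-v)\sqrt{1+v^2}\le\mathrm e^{-v^3/3}\le\mathrm e^{-h(v)}.$$

*Step 3: integrating.* We have $|\mathrm dz|=r\,\mathrm dv$ on the ray and $|\mathrm dz|=|1-z_0|\,\mathrm dv\le\sqrt2\,r\,\mathrm dv$ on the chord. Put $\delta=n^{-1/3}\le1$. Then $h\ge0$, and for $v\ge\delta$ we have $h'(v)=(1+2/v+2/v^2)^{-1}\ge\delta^2/5$. Hence, by (9),
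$$L\le(1+\sqrt2)\,r\int_0^\infty\mathrm e^{-nh(v)}\,\mathrm dv\le(1+\sqrt2)\,r\Big(\delta+\frac5{n\delta^2}\Big)=6(1+\sqrt2)\,r\delta<15\,r\delta.$$
This is (4). ∎

*Proof of Theorem 3:* The Cauchy–Schwarz inequality gives $|u_{j,k}|\le\sqrt{2\epsilon}$, with equality for $j=k=1$. Thus $\mu(U)=\sqrt{2\epsilon}$.

Write $d=k-1$ and $t=2\pi\epsilon|\rho(j)|$. Since $p_d$ is real,
$$|u_{j,k}|=\sqrt\epsilon\,\sqrt{d+\tfrac12}\,\left|\int_{-1}^1p_d(x)\mathrm e^{\mathrm itx}\,\mathrm dx\right|.$$
If $k>n$, then $d\ge n\ge1$. The entry vanishes for $t=0$ by orthogonality, and is otherwise at most $15\sqrt\epsilon\,n^{-1/3}$ by Lemma 4.

If $j>n$, then $t\ge\pi\epsilon n$. For $d\ge1$, Lemma 4 and the inequality $d^{-1/3}\min\{1,d/t\}\le t^{-1/3}$ give $|u_{j,k}|\le15\sqrt\epsilon\,t^{-1/3}$. For $d=0$ we have $|u_{j,1}|=\sqrt{2\epsilon}\,|\sin t|/t\le\sqrt{2\epsilon}\,t^{-1/3}$. ∎

*Proof of Proposition 5:* Let $M$ be large, let $F_l$ be the unitary discrete Fourier matrix of order $l$, and put
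$$V=I_M\oplus F_M\oplus F_{M+1}\oplus\cdots,\qquad b=M^{-1/2}(e_1+\dots+e_M),\qquad e=e_{M+1},$$
where $\{e_j\}$ is the standard basis of $l^2(\mathbb N)$. Choose $\theta\in(0,\pi/2)$ with $\sin\theta=M^{-1/4}$. Let $R$ fix $\{b,e\}^\perp$ pointwise and satisfy
$$Rb=b\cos\theta+e\sin\theta,\qquad Re=-b\sin\theta+e\cos\theta.$$
Then $U=VR$ is unitary and asymptotically incoherent, and $\mu(UP_M^\perp)\le M^{-1/2}$. Take $\alpha=e_1+\dots+e_{M+1}$ and
$$N_1=M_1=k_1=M,\qquad N_2=M_2=2M,\qquad k_2=1,\qquad m_2=\lfloor M^{1/4}\rfloor.$$

We check the hypotheses. Since $U$ commutes with $P_{2M}$, both balancing quantities vanish at the second level. At the first level, the operator norm equals $\sin^2\theta=M^{-1/2}$, which is small enough for large $M$. The row condition there is trivial, as $S=\{1,\dots,M\}$. The right side of (6) is $\mathcal O(\log M)$, so (6) also holds for large $M$.

Now fix any $\Omega_2$, and let $g=e-V^*P_{\Omega_2}Ve$. This vector is supported in $\{M+1,\dots,2M\}$, and $P_\Omega Vg=0$. Since $\|P_{\Omega_2}Ve\|_{l^2}^2=m_2/M$, we have
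$$\lambda:=\langle g,e\rangle=1-m_2/M\ge\tfrac12,\qquad\|g\|_{l^1}\le1+\sqrt{m_2}.$$
The vector
$$\xi=R^{-1}g=g+\lambda\big(b\sin\theta+e(\cos\theta-1)\big)$$
is supported in $\{1,\dots,2M\}$ and satisfies $P_\Omega U\xi=0$. Therefore $\alpha-\xi$ is feasible for (7). The first $M$ entries of $\xi$ equal $\lambda M^{-3/4}\in(0,1)$, and its remaining entries have $l^1$ norm at most $2+\sqrt{m_2}$. Consequently
$$\|\alpha-\xi\|_{l^1}\le\|\alpha\|_{l^1}-\tfrac12M^{1/4}+2+M^{1/8}<\|\alpha\|_{l^1}$$
for large $M$, whatever the choice of $\Omega_2$. ∎
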